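\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{question}{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\CC}{\mathrm{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kk}{\langle k\rangle}
\DeclareMathOperator{\dist}{dist}

\title[Voronoi histograms at rate $1/N$]{Voronoi histograms approximate smooth densities at rate $1/N$ in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

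\begin{document}

\begin{abstract}
We determine how well densities that are constant on $N$ Voronoi or convex cells approximate a smooth positive density in the Wasserstein-$p$ distance, for $1\le p\le\infty$ and $d\ge2$. There are three main results. First, the best approximation power of $N$ fixed Voronoi sites with mesh norm at most $h$ is of exact order $h^{2-d}/N$. In particular, a single set of $N$ sites gives error $O(1/N)$ on a whole smoothness class in any dimension, whereas optimal quantizers give $N^{-1/d}$ and uniform grids give $N^{-2/d}$. Second, on fixed convex partitions the exact order for $\CC^s$ densities is $N^{-\min\{(s+1)/d,\,1\}}$, up to logarithms when $s=d-1$. Third, convex partitions adapted to the target have saturation order $N^{-4/3}$ in the plane and $N^{-1}$ in all higher dimensions. The constructions use thin Voronoi cells whose thicknesses are the neurons of a shallow ReLU network.
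\end{abstract}

\maketitle

\section{Introduction}

Piecewise constant functions form the simplest approximation scheme, and usually the slowest. With $N$ cubes in $\R^d$ they approximate a smooth function in $\LL_p$ at rate $N^{-1/d}$. With $N$ arbitrary convex cells the rate improves only to $N^{-2/(d+1)}$ \cite{Dav,DKS}. We show that when the function is a probability density and the error is a transport distance, the dimension disappears from the exponent.

We identify a density with its measure. For sets of densities $\cF$ and $\mathcal A$, write
\[
\dist(f,\mathcal A)_{\W_p}:=\inf_{g\in\mathcal A}\W_p(f,g),\qquad
\cE(\cF,\mathcal A)_{\W_p}:=\sup_{f\in\cF}\dist(f,\mathcal A)_{\W_p}.
\]
Following Hamm and Khurana \cite{HK}, we call the second quantity the \emph{approximation power} of $\mathcal A$.

Motivated by fixed sensors and camera pixels, Hamm and Khurana take a set of sites $X$ with Voronoi cells $V_i$ and mesh norm $h_X$. They approximate a measure $\mu$ either by Dirac masses at the sites or by a histogram $\sum_i\gamma_i\one_{V_i}$, giving each cell the mass $\mu(V_i)$. Both schemes have error at most $2h_X$, which is $O(N^{-1/d})$ for $N$ quasi-uniform sites. For Dirac masses, no other choice of sites or weights gives a better order. It is natural to ask what the other choices can do for histograms.

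\begin{question}\label{Q:Fixed}
If $N$ sites are fixed before the smooth target density is known, what is the best approximation power of the histograms on their Voronoi cells? How does it depend on the mesh norm?
\end{question}

\begin{question}\label{Q:Free}
What is gained by allowing arbitrary convex cells, either fixed in advance or adapted to the target?
\end{question}

Throughout, $d\ge2$, $p\in[1,\infty]$, and $\Omega\subset\R^d$ is a bounded, connected Lipschitz domain. The class $\cF^s$ consists of the densities on $\Omega$ that lie in a fixed ball of $\CC^s$ and, as in \cite[Section 3]{HK}, are bounded away from zero. We write $\cH(X)$ and $\cH(\cP)$ for the densities that are constant on the Voronoi cells of $X$ and on the cells of a convex partition $\cP$, respectively. Precise definitions are in Section~\ref{SEC:Background}.

\subsection{Voronoi histograms on fixed sites}

Our main result answers Question~\ref{Q:Fixed}.

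\begin{theorem}[Informal statement of Theorems \ref{THM:Voronoi} and \ref{THM:LowerFixed}]\label{THM:IntroVoronoi}
Let $s\ge2d+3$. For $N^{-1/d}\lesssim h\le1$,
\[
\inf_{|X|\le N,\ h_X\le h}\cE(\cF^s,\cH(X))_{\W_p}\asymp\frac{h^{2-d}}{N}.
\]
With no constraint on the mesh norm, the infimum is of exact order $1/N$.
\end{theorem}

Thus for $d\ge3$ the optimal error \emph{decreases} as the mesh norm is allowed to grow. The smallest possible mesh norm, $h\asymp N^{-1/d}$, gives the worst rate, $N^{-2/d}$.

The sites we use lie close to a few vertical lines, and the weights depend linearly on the target up to a final normalization. The mechanism is as follows. If three sites lie on a vertical line and the middle one is moved slightly sideways, its cell becomes a thin wedge. The thickness of this wedge above a horizontal position $y$ has the form $(a+v\cdot y)_+$. Vertical transport through a stack of such wedges sees only the running sums of their weighted thicknesses, and these sums are shallow ReLU networks. We order the wedges so that every running sum follows the target with bounded remainder. Mass then has to move through only a bounded number of layers.

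\subsection{Convex partitions and finite smoothness}

With general convex cells, wedges of many horizontal scales can be interleaved. This gives the exact order across the smoothness scale.

\begin{theorem}[Informal statement of Theorems \ref{THM:Convex} and \ref{THM:LowerFixed}]\label{THM:IntroConvex}
For $s>0$ with $s\ne d-1$,
\[
\inf_{|\cP|\le N}\cE(\cF^s,\cH(\cP))_{\W_p}\asymp N^{-\min\{\frac{s+1}{d},\,1\}}.
\]
For $s=d-1$, the infimum lies between $cN^{-1}$ and $CN^{-1}\log^2N$.
\end{theorem}

The lower bound $N^{-(s+1)/d}$ holds for every $N$-dimensional space of functions. So for $s<d-1$, piecewise constants are as powerful in $\W_p$ as splines or wavelets of any order.

\subsection{Adaptive partitions and saturation}

The error of the best convex partition for a given target is
\[
e_N(f)_p:=\inf_{|\cP|\le N}\dist(f,\cH(\cP))_{\W_p}.
\]

\begin{theorem}[Informal statement of Theorems \ref{THM:Voronoi}, \ref{THM:Plane} and \ref{THM:Saturation}]\label{THM:IntroAdaptive}
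Let $f\in\cF^{2d+3}$. Suppose that at some point of $\Omega$ with $\nabla f\neq0$, the level set of $f$ has at least $\min\{d-1,2\}$ nonzero principal curvatures. Then
\[
e_N(f)_p\asymp\begin{cases}N^{-4/3},&d=2,\\ N^{-1},&d\ge3.\end{cases}
\]
The upper bounds hold without the curvature assumption.
\end{theorem}

The assumption holds, for example, if $f$ has a nondegenerate local maximum. For such a density and $d\ge3$, the fixed sites of Theorem~\ref{THM:IntroVoronoi} are within a constant factor of the best convex partition designed for that density alone.

\subsection{Prior Work}

Optimal $N$-point quantization of a compactly supported density has error of exact order $N^{-1/d}$, however smooth the density is \cite{GL}. Jacobs and Phillips \cite{JP} recently obtained higher-order bounds for grid quantization of smooth densities. Their bounds concern the change in the transport cost between two measures, and not the distance from a measure to its approximation.

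The closest work concerns piecewise constants in $\LL_p$. Birman and Solomyak \cite{BS} obtained the rate $N^{-1/d}$ on isotropic partitions. Kochurov \cite{Ko} for $d=2$, and Davydov \cite{Dav} in general, reached $N^{-2/(d+1)}$ by slicing small cubes orthogonally to the gradient. Davydov also showed that this is the saturation order; see \cite{DKS} for extensions and further history. We use this slicing in Theorem~\ref{THM:Plane}, and our lower bounds follow the same cell-by-cell strategy. Davydov and Rabarison \cite{DR} improve orders of approximation by overlaying several partitions. Here there is always a single partition.

Hamm and Khurana \cite{HK} prove that $\LL_p$ rates transfer to $\W_p$, which yields $N^{-2/(d+1)}$ for histograms. The comparison of $\W_p$ with negative norms, as in Peyre \cite{Pe} and Niles-Weed and Berthet \cite{NB}, gives $N^{-2/d}$ for cell averages on a uniform grid. This is the best earlier rate for histograms that we know of. Lemma~\ref{LEM:Transfer} is a version of that comparison.

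Two further ideas are borrowed. Passing from Fourier modes to ReLU ridge functions goes back to Barron \cite{Ba} and Breiman \cite{Br}; see \cite{KB,SX} for faster dimension-independent network rates. Controlling a weak error by keeping running sums bounded is the principle of $\Sigma\Delta$ quantization \cite{DD}. We need one ordered sequence of neurons, with bounded weights, for which all running sums are controlled, and we construct it directly.

\subsection{Outline}

Section~\ref{SEC:Background} fixes notation and reduces transport estimates to integrals along lines. Section~\ref{SEC:Voronoi} constructs the Voronoi sites, and Section~\ref{SEC:Convex} treats convex partitions. Section~\ref{SEC:Lower} proves the lower bounds and shows that cell averages are not optimal weights.

\section{Background}\label{SEC:Background}

\subsection{Notation}

After a translation and dilation, we assume $\overline\Omega\subset Q_0:=(0,1)^d$. We write $x=(y,t)\in\R^{d-1}\times\R$ and call the $t$-direction \emph{vertical}. The mean of a function $u$ over a set $Q$ is $u_Q$.

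The norm of $\CC^s$ is the maximum of the supremum norms of the derivatives of order at most $\lfloor s\rfloor$ and, if $s$ is not an integer, of the H\"older seminorms of the top derivatives. Fix $0<m<|\Omega|^{-1}<M$ and let
\[
\cF^s:=\Big\{f|_\Omega:\ \|f\|_{\CC^s(\R^d)}\le M,\ \ f\ge m\text{ on }\Omega,\ \ \int_\Omega f=1\Big\}.
\]
We use the same letter for a member of $\cF^s$ and for such an extension. Unless stated otherwise, constants $c,C>0$ depend only on $\Omega,d,s,m,M$.

\subsection{Voronoi and convex partitions}

A \emph{convex partition} $\cP$ is a finite family of convex sets with disjoint interiors that cover $\Omega$ up to a null set. The set $\cH(\cP)$ consists of the probability densities on $\Omega$ that are a.e.\ constant on $K\cap\Omega$ for each $K\in\cP$.

For a finite set $X\subset\R^d$, not necessarily contained in $\Omega$, the Euclidean Voronoi cells form a convex partition, and $\cH(X)$ is the corresponding set of densities. The mesh norm is $h_X:=\sup_{x\in\Omega}\dist(x,X)$. We ignore null sets when describing cells.

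\subsection{Optimal Transport}

We have $\W_1\le\W_p\le\W_\infty=\lim_{q\to\infty}\W_q$. It therefore suffices to prove upper bounds for $\W_\infty$ and lower bounds for $\W_1$. The lower bounds use
\begin{equation}\label{EQ:Dual}
\int_\Omega(f-g)\phi\le\operatorname{Lip}(\phi)\,\W_1(f,g).
\end{equation}
The upper bounds use \cite[Theorem 8.3.1]{AGS}: if $1<q<\infty$ and a narrowly continuous curve $\rho_\lambda$ of probability measures on $\overline\Omega$ solves $\partial_\lambda\rho_\lambda+\nabla\cdot(\rho_\lambda v_\lambda)=0$ in distributions on $\R^d$, then
\begin{equation}\label{EQ:BB}
\W_q(\rho_0,\rho_1)\le\int_0^1\|v_\lambda\|_{\LL_q(\rho_\lambda)}\dd\lambda.
\end{equation}

For $e\in\LL_\infty(Q_0)$, define
\[
\|e\|_*:=\sup\Big\{\Big|\int e\phi\Big|:\ \phi\in\CC_c^\infty(Q_0),\ \|\nabla\phi\|_{\LL_1}\le1\Big\}.
\]

\begin{lemma}\label{LEM:Transfer}
Let $f\in\cF^s$, and let $g\in\LL_\infty(Q_0)$ satisfy $|f-g|\le m/2$ on $\Omega$. Put $Z:=\int_\Omega g$ and $\widetilde g:=Z^{-1}g|_\Omega$. Then $\widetilde g$ is a probability density and $\W_\infty(f,\widetilde g)\le C\|f-g\|_*$.
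\end{lemma}

\begin{proof}
Let $\eps:=\|f-g\|_*$ and $\phi\in\CC^\infty(\R^d)$. By the trace inequality, $\phi\one_\Omega$ has total variation at most $C\|\phi\|_{\W^{1,1}(\Omega)}$. Testing with its mollifications gives
\[
\Big|\int_\Omega(f-g)\phi\Big|\le C\eps\|\phi\|_{\W^{1,1}(\Omega)}.
\]
Taking $\phi=1$ gives $|Z-1|\le C\eps$. Also $|Z-1|\le m|\Omega|/2\le\frac12$. Hence $\widetilde g\ge m/3$ and $|g-\widetilde g|\le C\eps$ on $\Omega$. Since $\widetilde g-f$ has integral zero, the Poincar\'e inequality gives
\[
\Big|\int_\Omega(\widetilde g-f)\phi\Big|\le C\eps\|\nabla\phi\|_{\LL_1(\Omega)}.
\]
By the Hahn--Banach theorem, there is a vector field $E$ on $\Omega$ with $\|E\|_{\LL_\infty}\le C\eps$ and $\int_\Omega(\widetilde g-f)\phi=\int_\Omega E\cdot\nabla\phi$ for all such $\phi$. Apply \eqref{EQ:BB} to $\rho_\lambda=((1-\lambda)f+\lambda\widetilde g)\one_\Omega$ and $v_\lambda=E/\rho_\lambda$. This gives $\W_q(f,\widetilde g)\le3\|E\|_{\LL_\infty}/m$, and we let $q\to\infty$.
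\end{proof}

For a bounded function $e$ on a convex set $R$, let $[e]_R$ be the least number such that, on almost every vertical line, $|\int_Ie\dd t|\le[e]_R$ for all segments $I\subset R$.

\begin{lemma}\label{LEM:Lines}
We have $\|e\|_*\le[e]_{Q_0}$. Moreover, for a cube $Q$ of any size and orientation and any smooth $\phi$,
\[
\Big|\int_Q(e-e_Q)\phi\Big|\le C_d\,[e]_Q\,\|\nabla\phi\|_{\LL_1(Q)}.
\]
\end{lemma}

\begin{proof}
Integrating by parts along vertical chords gives, for smooth $\psi$,
\[
\Big|\int_Qe\psi\Big|\le[e]_Q\big(\|\psi\|_{\LL_1(\partial Q)}+\|\nabla\psi\|_{\LL_1(Q)}\big).
\]
This proves the first claim. For the second, take $\psi=\phi-\phi_Q$. The trace and Poincar\'e inequalities give the scale-invariant bound $\|\psi\|_{\LL_1(\partial Q)}\le C_d\|\nabla\phi\|_{\LL_1(Q)}$.
\end{proof}

\section{Approximation rates on Voronoi partitions}\label{SEC:Voronoi}

\subsection{Main Technical Lemma}

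We will share the layers of a stack among many tasks by means of the following form of Kraft's inequality.

\begin{lemma}\label{LEM:Kraft}
Let $(P_k)$ be a finite or countable family of powers of two with $\sum_k1/P_k\le1$. Then there are integers $0\le r_k<P_k$ such that the progressions $\Lambda_k:=\{r_k+nP_k:n\ge0\}$ are pairwise disjoint.
\end{lemma}

\begin{proof}
Order the family so that $P_1\le P_2\le\cdots$. The first $k-1$ progressions occupy $\sum_{j<k}P_k/P_j<P_k$ residue classes modulo $P_k$, so one class remains free.
\end{proof}

Let $Y:=[-1,1]^{d-1}$. For a real function $u$ on $2Y$, we abbreviate
\[
\|u\|:=\|u\|_{\CC^{2d+2}(2Y)}.
\]
A \emph{ramp} is a function $\sigma(y)=(a+v\cdot y)_+$ with $a>0$ and $a+\|v\|_{\ell_1}\le1$. Thus $0\le\sigma\le1$ on $Y$. We will need the condition $a>0$ in order to realize ramps by Voronoi cells.

\begin{lemma}\label{LEM:Main}
There are ramps $\sigma_0,\sigma_1,\dots$ and linear functionals $w_0,w_1,\dots$ on $\CC^{2d+2}(2Y)$, depending only on $d$, such that for all $u$, $j$ and $J$,
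\[
|w_j(u)|\le C_d\|u\|\qquad\text{and}\qquad
\Big\|\sum_{j<J}\big(w_j(u)\sigma_j-u\big)\Big\|_{\LL_\infty(Y)}\le C_d\|u\|.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Fourier modes.} Multiply $u$ by a smooth cutoff that equals $1$ on $Y$ and is supported in the interior of $2Y$. Expanding on $[-\pi,\pi]^{d-1}$ gives
\[
u(y)=\operatorname{Re}\sum_{k\in\Z^{d-1}}c_ke^{ik\cdot y}\quad(y\in Y),\qquad
\sum_k|c_k|^2\kk^{4d+4}\le C\|u\|^2,
\]
where $\kk:=1+|k|$. Since $\sum_k\kk^{-2(d-1)}<\infty$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{EQ:Fourier}
\sum_k|c_k|\kk^{d+3}\le C\|u\|.
\end{equation}
Write $k=\lambda_k\theta_k$ with $\lambda_k\geq0$ and $\|\theta_k\|_{\ell_1}=1$, so that $|\theta_k\cdot y|\le1$ on $Y$. Fix $\chi\in\CC_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. For $y\in Y$, put
\[
\varphi_k(b):=\chi(b)e^{i\lambda_kb},\qquad G_{k,y}(b):=4\varphi_k''(b)\,(\theta_k\cdot y-b)_+.
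\]
By Taylor's formula, the mean of $G_{k,y}$ over $[-2,2]$ is $\varphi_k(\theta_k\cdot y)=e^{ik\cdot y}$.

\emph{Step 2: one mode.} Let $\xi_n$ be the van der Corput sequence, that is, $\xi_n=\sum_\nu\epsilon_\nu2^{-\nu-1}$ when $n=\sum_\nu\epsilon_\nu2^\nu$ in binary. Put $b_n:=4\{\xi_n+\frac13\}-2$, where braces denote the fractional part. Since $\xi_n$ is dyadic, $0<|b_n|<2$. We claim that for all $n'\ge0$,
\begin{equation}\label{EQ:OneMode}
\Big|\sum_{n<n'}\big(G_{k,y}(b_n)-e^{ik\cdot y}\big)\Big|\le C\kk^3.
\end{equation}

The function $G_{k,y}$ is continuous, vanishes near $\pm2$, and is bounded by $C\kk^2$. Its second derivative is a measure of mass at most $C\kk^4$. As a $4$-periodic function, it therefore has Fourier coefficients $|\widehat G_{k,y}(l)|\le C\kk^4l^{-2}$ for $l\neq0$.

When $n$ runs through a block $\{a2^\nu,\dots,(a+1)2^\nu-1\}$, the points $b_n$ are equally spaced modulo $4$. Only the nonzero frequencies divisible by $2^\nu$ then contribute to the sum in \eqref{EQ:OneMode}. Together with the trivial bound, this shows that the block contributes at most
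\[
C\min\{2^\nu\kk^2,\ 2^{-\nu}\kk^4\}.
\]
The set $\{0,\dots,n'-1\}$ is a disjoint union of such blocks with distinct values of $\nu$. Summing over $\nu$ proves \eqref{EQ:OneMode}.

\emph{Step 3: interleaving the modes.} Since $\sum_k\kk^{-d}<\infty$, we can choose powers of two $P_k\asymp\kk^d$ with $\sum_k1/P_k\le1$. Let $\Lambda_k$ be the progressions of Lemma~\ref{LEM:Kraft}. For integers $q\ge0$, define
\[
\Theta_q(y):=\begin{cases}\operatorname{Re}\big(c_kP_kG_{k,y}(b_n)\big),&q=r_k+nP_k\in\Lambda_k,\\
0,&q\notin\bigcup_k\Lambda_k.\end{cases}
\]
In the first case $\Theta_q$ is a real multiple of $(\theta_k\cdot y-b_n)_+$. By \eqref{EQ:Fourier}, the coefficient is bounded by $C|c_k|\kk^{d+2}\le C\|u\|$.

The number $n_k$ of elements of $\Lambda_k$ below an integer $q'$ satisfies $|n_kP_k-q'|\le P_k$. Hence \eqref{EQ:OneMode} and \eqref{EQ:Fourier} give, on $Y$,
\begin{equation}\label{EQ:AllModes}
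\Big|\sum_{q<q'}(\Theta_q-u)\Big|\le\sum_k|c_k|P_k\big(C\kk^3+1\big)\le C\|u\|.
\end{equation}

\emph{Step 4: passing to ramps.} Let $z=\theta_k\cdot y$ and $b=b_n$. If $b<0$, then $\frac14(z-b)_+$ is a ramp. If $b>0$, then on $Y$
\[
(z-b)_+=(b-z)_++(2+z)_+-(2+b),
\]
and $\frac14(b-z)_+$, $\frac14(2+z)_+$ and $1$ are ramps. Padding with zero terms where needed, we can write
\[
3\Theta_q=\sum_{j=3q}^{3q+2}w_j(u)\sigma_j,
\]
where the ramps do not depend on $u$, and $w_j$ is linear with $|w_j(u)|\le C\|u\|$. For $J=3q'$ the required bound is \eqref{EQ:AllModes}. Other values of $J$ add at most two terms, each bounded by $C\|u\|$.
\end{proof}

\subsection{Stacks of wedges}

Consider a box $R=HY\times[0,n\Delta]$, divided into the $n$ \emph{storeys} $HY\times[j\Delta,(j+1)\Delta]$. Let $0<\delta\le\Delta$, and choose heights $\tau_j$ with $[\tau_j-\frac\delta2,\tau_j+\frac\delta2]\subset[j\Delta,(j+1)\Delta]$. The $j$th \emph{wedge} is
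\begin{equation}\label{EQ:Wedge}
T_j:=\Big\{(y,t)\in R:\ |t-\tau_j|<\tfrac\delta8\,\sigma_j(y/H)\Big\}.
\end{equation}
It splits the box $HY\times[\tau_j-\frac\delta2,\tau_j+\frac\delta2]$ into three convex sets: $T_j$ itself, and the two parts of the remainder with $t>\tau_j$ and $t<\tau_j$.

For $u\in\CC^{2d+3}(2HY\times[0,n\Delta])$, put $u^t(y):=u(Hy,t)$ and
\[
D(u):=\sup_t\|u^t\|+\int_0^{n\Delta}\|\partial_tu^t\|\dd t.
\]

\begin{lemma}\label{LEM:Stack}
There is a function $\Psi=\sum_{j<n}\gamma_j\one_{T_j}$, depending linearly on $u$, such that
\[
\|\Psi\|_{\LL_\infty(R)}\le C_d\frac\Delta\delta D(u)\qquad\text{and}\qquad[u-\Psi]_R\le C_d\,\Delta\,D(u).
\]
\end{lemma}

\begin{proof}
Let $u_j$ be the average of $u^t$ over $t\in[j\Delta,(j+1)\Delta]$. Then $\|u_j\|\le D(u)$ and $\sum_j\|u_j-u_{j-1}\|\le D(u)$. Set $\gamma_j:=4(\Delta/\delta)w_j(u_j)$, which gives the first bound.

Write $S_Jv:=\sum_{j<J}(w_j(v)\sigma_j-v)$. The thickness of $T_j$ above $Hy$ is $\frac\delta4\sigma_j(y)$, so summation by parts gives
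\begin{align*}
\frac1\Delta\int_0^{J\Delta}(\Psi-u)(Hy,t)\dd t
&=\sum_{j<J}\big(w_j(u_j)\sigma_j-u_j\big)(y)\\
&=S_Ju_{J-1}(y)-\sum_{j=1}^{J-1}S_j(u_j-u_{j-1})(y).
\end{align*}
By Lemma~\ref{LEM:Main}, this is at most $CD(u)$ in absolute value. The integral of $|\Psi|+|u|$ along a vertical line across one storey is at most $C\Delta D(u)$. The second bound follows.
\end{proof}

The next lemma realizes the wedges exactly as Voronoi cells.

\begin{lemma}\label{LEM:Column}
Let $0<\delta\le H$ and $R=HY\times[0,n\delta]$. There is a set $X_0$ of $3n$ points in the interior of $R$, within distance $\sqrt d\,H$ of every point of $R$, with the following property. For $f\in\CC^{2d+3}(\R^d)$, put
\[
u(y,t):=f(y,t)-f(0,t),\qquad D':=D(u)+\delta\|\partial_tf\|_{\LL_\infty}.
\]
Then there is a function $g$ on $R$, linear in $f$ and constant on the Voronoi cells of $X_0$, such that
\[
\|f-g\|_{\LL_\infty(R)}\le C_dD'\qquad\text{and}\qquad[f-g]_R\le C_d\,\delta D'.
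\]
\end{lemma}

\begin{proof}
Take $\Delta=\delta$ and $\tau_j=(j+\frac12)\delta$ in \eqref{EQ:Wedge}. Write $\frac\delta4\sigma_j(y/H)=(a_j+v_j\cdot y)_+$, where $0<a_j\le\frac\delta4$ and $|v_j|\le\frac14$. Put
\[
\alpha_j:=\frac{a_j}{1-|v_j|^2/4}\in\Big(0,\frac\delta3\Big),\qquad
x_j^\pm:=(0,\tau_j\pm\alpha_j),\qquad x_j^0:=\big(\tfrac12\alpha_jv_j,\tau_j\big).
\]
Let $X_0$ consist of these points for $0\le j<n$. They lie in the interior of $R$, and every point of $R$ is within $\sqrt d\,H$ of some $x_j^\pm$.

Expanding the squares gives, for $x=(y,t)$,
\begin{equation}\label{EQ:Bisector}
\min_\pm|x-x_j^\pm|^2-|x-x_j^0|^2=\alpha_j\big(a_j+v_j\cdot y-2|t-\tau_j|\big).
\end{equation}
So a point of $R$ is closer to $x_j^0$ than to both $x_j^\pm$ exactly when it lies in $T_j$.

Among the points $x_i^\pm$, the nearest to $(y,t)$ is one of $x_j^\pm$ precisely when $t$ lies in a certain interval $I_j$. These intervals partition $[0,n\delta]$, and the endpoints of $I_j$ are within $\delta/6$ of $j\delta$ and $(j+1)\delta$. In particular $T_j\subset HY\times I_j$. It now follows from \eqref{EQ:Bisector} that, within $R$, the cell of $x_j^0$ is $T_j$, and the cells of $x_j^\pm$ together make up $(HY\times I_j)\setminus T_j$.

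Let $\beta(t)$ be the average of $f(0,\cdot)$ over the interval $I_j$ containing $t$. Set $g:=\beta+\Psi$, with $\Psi$ from Lemma~\ref{LEM:Stack}. Then $g$ is constant on the cells, and
\[
f-g=\big(f(0,\cdot)-\beta\big)+(u-\Psi).
\]
The first term is bounded by $2\delta\|\partial_tf\|_{\LL_\infty}$ and has integral zero over each $I_j$. Its integral over any interval is therefore at most $C\delta^2\|\partial_tf\|_{\LL_\infty}$. Lemma~\ref{LEM:Stack} controls the second term.
\end{proof}

\subsection{$N$-term approximation rates}

\begin{theorem}\label{THM:Voronoi}
Let $s\ge2d+3$. There are constants $C_0,C$ such that, whenever $C_0N^{-1/d}\le h\le1$, some set $X\subset Q_0$ with $|X|\le N$ and $h_X\le h$ satisfies
\[
\cE(\cF^s,\cH(X))_{\W_\infty}\le C\,\frac{h^{2-d}}N.
\]
\end{theorem}

\begin{proof}
Let $L\ge1$ and $n\ge2L$ be integers, and put $H=1/(2L)$ and $\delta=1/n$. Divide $Q_0$ into $L^{d-1}$ vertical columns congruent to $HY\times[0,1]$. Place the set $X_0$ of Lemma~\ref{LEM:Column} in one column, and fill the others by successive reflections in the walls. The resulting set $X$ has $3nL^{d-1}$ points, and $h_X\le\sqrt d\,H$.

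Suppose that a point $x$ and a site $z$ lie in the interior of the same column, and let $z'\ne z$ be a reflected copy of $z$. Then $|x_i-z_i|\le|x_i-z_i'|$ in every coordinate, with at least one strict inequality. Hence, inside each column, the Voronoi diagram of $X$ is that of the column's own sites.

Let $f\in\cF^s$. Apply Lemma~\ref{LEM:Column} in each column, using the reflected coordinates of that column. Since $u^t(y)=f(Hy,t)-f(0,t)$, we have $\|u^t\|+\|\partial_tu^t\|\le CH$, and so $D'\le CH$. We obtain a function $g$ on $Q_0$, constant on the cells of $X$, with
\[
\|f-g\|_{\LL_\infty(Q_0)}\le CH,\qquad\|f-g\|_*\le[f-g]_{Q_0}\le CH\delta.
\]
There is a constant $L_0$ such that the first bound is at most $m/2$ when $L\ge L_0$. For such $L$, Lemma~\ref{LEM:Transfer} gives $\dist(f,\cH(X))_{\W_\infty}\le C/(Ln)$.

Finally, take $L=\max\{L_0,\lceil\sqrt d/h\rceil\}\asymp1/h$ and $n=\lfloor N/(3L^{d-1})\rfloor$. If $C_0$ is large enough, then $N\ge6L^d$, so $n\ge2L$. The error is at most $CL^{d-2}/N$.
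\end{proof}

\section{Approximation rates on convex partitions}\label{SEC:Convex}

\subsection{Densities of finite smoothness}

\begin{theorem}\label{THM:Convex}
Let $s>0$ and $N\ge2$. There is a convex partition $\cP$ with $|\cP|\le N$ and
\[
\cE(\cF^s,\cH(\cP))_{\W_\infty}\le C\begin{cases}N^{-\min\{\frac{s+1}d,\,1\}},&s\ne d-1,\\ N^{-1}\log^2N,&s=d-1.\end{cases}
\]
\end{theorem}

\begin{proof}
We may assume that $N$ is large. Let $l_0\le L$ be positive integers. Until $l_0$ is fixed in Step 3, the constants do not depend on it.

\emph{Step 1: decomposition by scale.} Let $\Pi_l$ be the $\LL_2$ projection onto piecewise polynomials of degree at most $\lfloor s\rfloor$ on the dyadic cubes of side $2^{-l}$ in $Q_0$. These projections are uniformly bounded on $\LL_\infty$, so Taylor's theorem gives $\|f-\Pi_lf\|_{\LL_\infty}\le C2^{-ls}$ for $f\in\cF^s$. The function $f-\Pi_Lf$ has mean zero on each cube of level $L$, so the Poincar\'e inequality gives
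\begin{equation}\label{EQ:Tail}
\|f-\Pi_Lf\|_*\le C2^{-L(s+1)}.
\end{equation}
Let $\bar f$ be the piecewise mean of $f$ on the cubes of level $l_0$. Put $u_{l_0}:=\Pi_{l_0}f-\bar f$ and $u_l:=\Pi_lf-\Pi_{l-1}f$ for $l>l_0$. With $\zeta:=2^{-l_0\min\{s,1\}}$, we have
\[
\Pi_Lf=\bar f+\sum_{l=l_0}^Lu_l,\qquad\|f-\bar f\|_{\LL_\infty}\le C\zeta,\qquad
\|u_l\|_{\LL_\infty}\le\beta_l:=C\zeta2^{-(l-l_0)s}.
\]

\emph{Step 2: the partition.} Put
\[
\eta:=\tfrac12\min\{s,|s-d+1|\},\qquad l^*:=\min\{l-l_0,L-l\},\qquad C_1:=\sum_{i\ge0}2^{-is/2}.
\]
For $l_0\le l\le L$, let $P_l$ be the least power of two with $P_l\ge C_12^{(l-l_0)s-\eta l^*}$. Let $\delta$ be the largest integer power of two with $\delta\le2^{-L(s+1)}/(2C_1)$. Then
\begin{equation}\label{EQ:Periods}
\sum_l\frac1{P_l}\le1,\qquad P_l\delta\le2^{-l},\qquad P_l\beta_l\le C\zeta2^{-\eta l^*}.
\end{equation}
Cut $Q_0$ into horizontal slabs of thickness $\delta$, numbered from $0$. Let $U_l$ be the union of the slabs whose numbers lie in the progression $\Lambda_l$ of Lemma~\ref{LEM:Kraft}. The sets $U_l$ are disjoint.

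A dyadic cube $Q$ of level $l$ consists of storeys of height $\Delta=P_l\delta$, and each storey meets exactly one slab of $U_l$. Center the wedges \eqref{EQ:Wedge} for $Q$ in these slabs. This cuts each slab of $U_l$ into $3\cdot2^{l(d-1)}$ convex cells. Cut each unused slab into $2^{l_0(d-1)}$ boxes along the dyadic grid. The resulting partition $\cP$ does not depend on $f$, and $\bar f$ is constant on its cells.

\emph{Step 3: the weights.} On a cube $Q$ of level $l$, the function $u_l$ is a polynomial of bounded degree. Scaling and equivalence of norms give $D(u_l)\le C\beta_l$. Lemma~\ref{LEM:Stack} provides a function $\Psi$, supported in $Q\cap U_l$, with
\[
\|\Psi\|_{\LL_\infty}\le CP_l\beta_l,\qquad[u_l-\Psi]_Q\le CP_l\beta_l\delta.
\]
The mean $\gamma$ of $u_l-\Psi$ over $Q$ satisfies $|\gamma|\le C2^lP_l\beta_l\delta\le C\beta_l$. On $Q$, define
\[
g_l:=\Psi+P_l\gamma\one_{U_l}.
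\]
Then $u_l-g_l$ has mean zero on $Q$. The added term has vertical integrals in $Q$ at most $2^{-l}|\gamma|$, so we still have $[u_l-g_l]_Q\le CP_l\beta_l\delta$. Summing Lemma~\ref{LEM:Lines} over the cubes of level $l$ and using \eqref{EQ:Periods}, we get
\[
\|u_l-g_l\|_*\le C\zeta2^{-\eta l^*}\delta,\qquad\|g_l\|_{\LL_\infty}\le C\zeta.
\]
The function $g:=\bar f+\sum_lg_l$ is constant on the cells of $\cP$. Since the $g_l$ have disjoint supports, $\|f-g\|_{\LL_\infty}\le C\zeta$. Fix $l_0$ so that this is at most $m/2$.

\emph{Step 4: counting.} Lemma~\ref{LEM:Transfer}, \eqref{EQ:Tail} and Step 2 give
\[
\W_\infty(f,\widetilde g)\le C2^{-L(s+1)}\sum_{l=l_0}^L2^{-\eta l^*},\qquad
|\cP|\le C2^{L(s+1)}\sum_{l=l_0}^L2^{l(d-1-s)+\eta l^*}.
\]
If $s\ne d-1$, then $\eta>0$ and the first sum is bounded. For $s>d-1$ the second sum is bounded, because $l^*\le l$. For $s<d-1$ it is at most $C2^{L(d-1-s)}$, because $l^*\le L-l$. So the error is at most $C2^{-L(s+1)}$, with at most $C2^{L\max\{s+1,d\}}$ cells.

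If $s=d-1$, the error is at most $CL2^{-Ld}$, with at most $CL2^{Ld}$ cells. In either case, take the largest $L$ for which the bound on $|\cP|$ does not exceed $N$.
\end{proof}

\subsection{Adaptive partitions in the plane}

\begin{theorem}\label{THM:Plane}
If $d=2$ and $f\in\cF^7$, then $e_N(f)_\infty\le CN^{-4/3}$.
\end{theorem}

\begin{proof}
Divide $Q_0$ into $L^2$ squares of side $H=1/L$. For each square $Q$, choose orthonormal coordinates $(y,t)$ in which its center is $(0,H)$ and $\partial_yf(0,H)=0$. Then $Q\subset R:=[-H,H]\times[0,2H]$. Apply Lemma~\ref{LEM:Column} on $R$ with $\delta=H^2$ and $n=2L$.

On $[-2H,2H]\times[0,2H]$ we have $|\partial_yf|\le CH$. Therefore $\|u^t\|\le CH^2$ and $\|\partial_tu^t\|\le CH$. As $t$ ranges over an interval of length $2H$, this gives $D'\le CH^2$. Restricting to $Q$, we obtain a function $g^Q$, constant on at most $6L$ convex cells, with
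\[
\|f-g^Q\|_{\LL_\infty(Q)}\le CH^2,\qquad[f-g^Q]_Q\le CH^4
\]
in these coordinates.

Define $g:=g^Q+(f-g^Q)_Q$ on each square. Then $\|f-g\|_{\LL_\infty}\le CH^2$, and Lemma~\ref{LEM:Lines} gives $\|f-g\|_*\le CH^4$. For large $L$, Lemma~\ref{LEM:Transfer} yields an error of at most $CL^{-4}$ with at most $6L^3$ cells.
\end{proof}

\section{Lower bounds}\label{SEC:Lower}

\subsection{The cost of a convex cell}

Let $B\subset\Omega$ be an open ball and $\cP$ a convex partition with $|\cP|\le N$. Let $\cP_B$ consist of the intersections of its cells with $B$ that have positive measure. These sets are convex. By Jensen's inequality,
\begin{equation}\label{EQ:Jensen}
\sum_{K\in\cP_B}|K|^{1+\gamma}\ge|B|^{1+\gamma}N^{-\gamma}\qquad(\gamma>0).
\end{equation}

Let $\mathbb B$ be the open unit ball. By John's theorem, each $K\in\cP_B$ satisfies $z+A\mathbb B\subset K\subset z+dA\overline{\mathbb B}$ for some point $z$ and symmetric positive definite matrix $A$. Denote the eigenvalues of $A$ by $a_1\le\dots\le a_d$; they depend on $K$. Then $a_d\le1$ and $|K|\asymp a_1\cdots a_d$.

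Fix a probability density $\chi\in\CC_c^\infty(\mathbb B)$. For $f\in\CC^2(B)$, put
\[
\xi_K:=\int\nabla f(z+Aw)\chi(w)\dd w,\qquad\Gamma_K:=\int D^2f(z+Aw)\chi(w)\dd w,
\]
and let $\omega_K:=|A\xi_K|+\|A\Gamma_KA\|_{\mathrm{op}}$. This number measures the oscillation of $f$ on $K$.

\begin{lemma}\label{LEM:Cell}
If the density $f$ is $\CC^2$ on $B$, then every $g\in\cH(\cP)$ satisfies
\[
\W_1(f,g)\ge c_d\sum_{K\in\cP_B}|K|\,a_1\omega_K\qquad\text{and}\qquad
\|f-g\|_{\LL_1(\Omega)}\ge c_d\sum_{K\in\cP_B}|K|\,\omega_K.
\]
\end{lemma}

\begin{proof}
Integration by parts gives
\[
\int f(z+Aw)\,\partial_i\chi(w)\dd w=-(A\xi_K)_i,\qquad
\int f(z+Aw)\,\partial_i\partial_j\chi(w)\dd w=(A\Gamma_KA)_{ij}.
\]
So one of the functions $\pm\partial_i\chi$, $\pm\partial_i\partial_j\chi$, which we call $\psi$, satisfies $\int f(z+Aw)\psi(w)\dd w\ge c\,\omega_K$.

Put $\phi_K(x):=\psi(A^{-1}(x-z))$. This function is supported in the interior of $K$ and has integral zero. Since $g$ is constant on $K$,
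\[
\int(f-g)\phi_K=\int f\phi_K\ge c|K|\omega_K.
\]
Also $|\phi_K|\le C$ and $|\nabla\phi_K|\le C/a_1$. For the first inequality, use \eqref{EQ:Dual} with $\phi=\sum_Ka_1\phi_K$. For the second, test with $\sum_K\phi_K$.
\end{proof}

\subsection{Fixed partitions}

For a small constant $\eps_0>0$, the affine densities
\begin{equation}\label{EQ:Affine}
f_j(x):=|\Omega|^{-1}+\eps_0\big(x_j-(x_j)_\Omega\big),\qquad1\le j\le d,
\end{equation}
belong to $\cF^s$, as one sees by cutting off the second term outside $Q_0$.

\begin{theorem}\label{THM:LowerFixed}
Let $s>0$.
\begin{enumerate}
\item If $|X|\le N$ and $h_X\le h$, then $\cE(\cF^s,\cH(X))_{\W_1}\ge c\,h^{2-d}/N$.
\item If $\cP$ is a convex partition with $|\cP|\le N$, then
\[
\cE(\cF^s,\cH(\cP))_{\W_1}\ge c\max\{N^{-1},N^{-\frac{s+1}d}\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a ball $B\subset\Omega$, and suppose that $a_d\le h$ for all $K\in\cP_B$. For the density $f_j$ we have $\omega_K=\eps_0|Ae_j|$, and $\sum_j|Ae_j|\ge a_d$. Moreover $a_1a_d\ge c|K|h^{2-d}$. Lemma~\ref{LEM:Cell} and \eqref{EQ:Jensen} give
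\[
\sum_{j=1}^d\dist(f_j,\cH(\cP))_{\W_1}\ge c\sum_K|K|a_1a_d\ge c\,h^{2-d}\sum_K|K|^2\ge c\,\frac{h^{2-d}}N.
\]
For a Voronoi partition, each $K$ lies in a ball of radius $h_X$, so $a_d\le h_X$. This proves (1). Taking $h=1$ proves the bound $c/N$ in (2).

The remaining bound is a standard width argument (cf.\ \cite{Pi}). Take $2N$ disjoint cubes in $\Omega$ of side $\ell\asymp N^{-1/d}$. On each, place a copy $\psi_k$ of a fixed nonzero smooth bump with integral zero, dilated without changing its height. The vectors $b\in\R^{2N}$ for which $\phi:=\sum_kb_k\psi_k$ has integral zero on every cell form a subspace of codimension at most $N$.

Let $b$ be an extreme point of the intersection of this subspace with $[-1,1]^{2N}$. At least $N$ coordinates of $b$ equal $\pm1$, since otherwise the subspace would contain a nonzero vector supported on the remaining coordinates. Hence $\|\phi\|_{\LL_2}^2\ge c$, and $\operatorname{Lip}(\phi)\le C/\ell$.

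For a small constant $\eps_1$, the density $f=|\Omega|^{-1}+\eps_1\ell^s\phi$ belongs to $\cF^s$. Every $g\in\cH(\cP)$ satisfies $\int(f-g)\phi=\eps_1\ell^s\|\phi\|_{\LL_2}^2$, so \eqref{EQ:Dual} gives $\W_1(f,g)\ge c\,\ell^{s+1}$. This last argument applies to the densities in any $N$-dimensional subspace of $\LL_1(\Omega)$.
\end{proof}

\begin{remark}\label{REM:Tradeoff}
For $d\ge3$, fixed convex partitions with the optimal rate $1/N$ cannot also approximate $\cF^s$ in $\LL_1$. Indeed, let $\eps:=\cE(\cF^s,\cH(\cP))_{\LL_1}$. The second inequality of Lemma~\ref{LEM:Cell}, applied to \eqref{EQ:Affine}, gives $\sum_K|K|a_d\le C\eps$. So the cells with $a_d\le C'\eps$ cover at least half of $B$. Repeating the proof above with these cells gives
\[
\cE(\cF^s,\cH(\cP))_{\W_1}\cdot\big(\cE(\cF^s,\cH(\cP))_{\LL_1}\big)^{d-2}\ge\frac cN.
\]
\end{remark}

\subsection{Saturation for adaptive partitions}

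At a point where $\nabla f\ne0$, the number of nonzero principal curvatures of the level set is the rank of the quadratic form $D^2f$ restricted to $(\nabla f)^\perp$.

\begin{theorem}\label{THM:Saturation}
Let $f$ be a probability density on $\Omega$ that is $\CC^2$ near a point $x_0\in\Omega$ with $\nabla f(x_0)\ne0$. Suppose that the level set through $x_0$ has at least $\kappa$ nonzero principal curvatures there, where $\kappa\in\{0,1,2\}$. Then there is $c_f>0$ such that
\[
e_N(f)_1\ge c_f\,N^{-\frac4{\kappa+2}}\qquad\text{for all }N\ge1.
\]
\end{theorem}

\begin{proof}
In this proof, constants depend on $f$. By Lemma~\ref{LEM:Cell} and \eqref{EQ:Jensen}, it suffices to find a ball $B$ about $x_0$ such that every convex $K\subset B$ of positive measure satisfies
\begin{equation}\label{EQ:CellGoal}
a_1\omega_K\ge c|K|^{\frac4{\kappa+2}}.
\end{equation}
If $B$ is small, then $|\xi_K|\ge c$, and so $\omega_K\ge ca_1$. Since $a_1\ge c|K|$, this settles the case $\kappa=0$.

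For the other cases, consider the bordered matrices
\[
\mathcal B_0:=\begin{pmatrix}D^2f(x_0)&\nabla f(x_0)\\ \nabla f(x_0)^T&0\end{pmatrix},\qquad
\mathcal B_K:=\begin{pmatrix}\Gamma_K&\xi_K\\ \xi_K^T&0\end{pmatrix}.
\]
Row and column elimination shows that the rank of $\mathcal B_0$ is $2$ plus the rank of $D^2f(x_0)$ on $\nabla f(x_0)^\perp$. It is therefore at least $\kappa+2$. If $B$ is small, then $\mathcal B_K$ is close to $\mathcal B_0$, so its distance from the matrices of rank at most $\kappa+1$ is at least $c$.

Use an orthonormal eigenbasis of $A$, and put $a_{d+1}:=1$. Then $|(\mathcal B_K)_{ij}|\le\omega_K/(a_ia_j)$ for $1\le i,j\le d+1$.

Let $\kappa=1$. Keeping only the first row and column of $\mathcal B_K$ leaves a matrix of rank at most $2$. Every discarded entry is at most $\omega_K/a_2^2$ in absolute value, so $\omega_K\ge ca_2^2$. Together with $\omega_K\ge ca_1$, this gives
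\[
a_1\omega_K\ge c\,a_1\cdot a_1^{1/3}(a_2^2)^{2/3}=c(a_1a_2)^{4/3}\ge c|K|^{4/3}.
\]

Let $\kappa=2$, so that $d\geq3$. Keeping also the entry $(2,2)$ leaves a matrix of rank at most $3$. Every discarded entry is now at most $\omega_K/(a_2a_3)$ in absolute value. Hence $a_1\omega_K\ge c\,a_1a_2a_3\ge c|K|$, which is \eqref{EQ:CellGoal}.
\end{proof}

\subsection{Cell averages}

Let $\mathsf A_\cP f$ be the histogram that gives each cell the same mass as $f$ does. This is the choice of weights in \cite[Section 4]{HK}. The next result shows that it loses in order on fixed partitions when $d\ge3$, and even on adaptive convex partitions when $d\ge4$.

\begin{proposition}\label{PROP:Averages}
\leavevmode
\begin{enumerate}
\item For every partition $\cP$ of $\Omega$ into at most $N$ measurable sets,
\[
\sup_{f\in\cF^s}\W_1(f,\mathsf A_\cP f)\ge cN^{-2/d}.
\]
\item If $f\in\cF^2$ has a definite Hessian at some point of $\Omega$, then every convex partition with $|\cP|\le N$ satisfies $\W_1(f,\mathsf A_\cP f)\ge c_fN^{-4/(d+1)}$.
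\end{enumerate}
\end{proposition}

\begin{proof}
The operator $\mathsf A_\cP$ is an orthogonal projection in $\LL_2(\Omega)$. Taking $\phi=f$ in \eqref{EQ:Dual} therefore gives
\begin{equation}\label{EQ:Projection}
\|f-\mathsf A_\cP f\|_{\LL_2(\Omega)}^2\le\operatorname{Lip}(f)\,\W_1(f,\mathsf A_\cP f).
\end{equation}

For (1), apply this to the densities \eqref{EQ:Affine}, and let $z_K$ be the centroid of $K$. Balls minimize the moment of inertia among sets of given volume, so
\[
\sum_{j=1}^d\W_1(f_j,\mathsf A_\cP f_j)\ge c\sum_{K\in\cP}\int_K|x-z_K|^2\dd x\ge c\sum_{K\in\cP}|K|^{1+\frac2d}\ge cN^{-\frac2d}.
\]

For (2), choose a small ball $B$ about a point where the Hessian is definite and the gradient is nonzero. Then
\[
\omega_K\ge c(a_1+a_d^2)\ge c(a_1a_d^{d-1})^{\frac2{d+1}}\ge c|K|^{\frac2{d+1}}.
\]
Lemma~\ref{LEM:Cell} and \eqref{EQ:Jensen} recover the known saturation bound $\|f-\mathsf A_\cP f\|_{\LL_1}\ge cN^{-2/(d+1)}$ (see \cite{Dav,DKS}). The claim follows from the Cauchy--Schwarz inequality and \eqref{EQ:Projection}.
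\end{proof}

\section{Conclusion}

The answers to Questions~\ref{Q:Fixed} and~\ref{Q:Free} are the same for every $p\in[1,\infty]$.

\begin{enumerate}
\item \textbf{Fixed Voronoi sites (Theorems~\ref{THM:Voronoi} and~\ref{THM:LowerFixed}).} For smooth positive densities, the best approximation power with $N$ sites and mesh norm at most $h$ is of order $h^{2-d}/N$. The overall optimum is $1/N$. Its exponent is independent of the dimension, although the constants are not.

\item \textbf{Fixed convex partitions (Theorems~\ref{THM:Convex} and~\ref{THM:LowerFixed}).} Histograms match the best $N$-dimensional spaces for smoothness $s<d-1$, and have order $1/N$ for $s>d-1$.

\item \textbf{Adaptive convex partitions (Theorems~\ref{THM:Plane} and~\ref{THM:Saturation}).} Adaptivity improves the order to $N^{-4/3}$ in the plane. For $d\ge3$, it gives no improvement once a level set has two nonzero principal curvatures at some point.
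\end{enumerate}

Three refinements remain open. The smoothness threshold for the rate $1/N$ on fixed Voronoi cells lies between $d-1$ and $2d+3$, and we have not located it. We do not know whether a logarithm is needed in Theorem~\ref{THM:Convex} when $s=d-1$. Finally, the partitions in Theorem~\ref{THM:Plane} are Voronoi diagrams only within each small square, and we have not shown that a single planar Voronoi diagram attains $N^{-4/3}$.

\begin{thebibliography}{99}

\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{Ba} A.~R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, \emph{IEEE Trans. Inform. Theory} 39 (1993).

\bibitem{BS} M.~S. Birman and M.~Z. Solomyak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, \emph{Mat. Sb.} 73 (1967).

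\bibitem{Br} L.~Breiman, Hinging hyperplanes for regression, classification, and function approximation, \emph{IEEE Trans. Inform. Theory} 39 (1993).

\bibitem{DD} I.~Daubechies and R.~DeVore, Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order, \emph{Ann. of Math.} 158 (2003).

\bibitem{Dav} O.~Davydov, Approximation by piecewise constants on convex partitions, \emph{J. Approx. Theory} 164 (2012).

\bibitem{DKS} O.~Davydov, O.~Kozynenko, and D.~Skorokhodov, Optimal approximation order of piecewise constants on convex partitions, \emph{J. Complexity} 58 (2020), arXiv:1904.09005.

\bibitem{DR} O.~Davydov and F.~Rabarison, Approximation by sums of piecewise linear polynomials, \emph{J. Approx. Theory} 185 (2014).

\bibitem{GL} S.~Graf and H.~Luschgy, \emph{Foundations of Quantization for Probability Distributions}, Lecture Notes in Math. 1730, Springer, 2000.

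\bibitem{HK} K.~Hamm and V.~Khurana, Structured approximations of measures, arXiv:2310.09149.

\bibitem{JP} P.~M. Jacobs and J.~M. Phillips, Optimizing computational-statistical runtime for Wasserstein distance estimation, arXiv:2605.20122.

\bibitem{KB} J.~M. Klusowski and A.~R. Barron, Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls, \emph{IEEE Trans. Inform. Theory} 64 (2018).

\bibitem{Ko} A.~S. Kochurov, Approximation by piecewise constant functions on the square, \emph{East J. Approx.} 1 (1995).

\bibitem{NB} J.~Niles-Weed and Q.~Berthet, Minimax estimation of smooth densities in Wasserstein distance, \emph{Ann. Statist.} 50 (2022).

\bibitem{Pe} R.~Peyre, Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance, \emph{ESAIM Control Optim. Calc. Var.} 24 (2018).

\bibitem{Pi} A.~Pinkus, \emph{$n$-Widths in Approximation Theory}, Springer, 1985.

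\bibitem{SX} J.~W. Siegel and J.~Xu, High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions, \emph{Appl. Comput. Harmon. Anal.} 58 (2022), arXiv:2012.07205.

\end{thebibliography}

\end{document}
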